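# For Manifold Learning, a Deep Network that Collapses One Class Collapses Them All

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on a few classes often map new classes to tight clusters. Existing guarantees treat the training classes as a random sample, so they need many classes and cover only most new ones. We prove a guarantee that needs one class and covers all others. As in the model of Dikkala, Kaplun and Panigrahy, each class is a manifold whose identifier $\gamma\in\mathbb R^s$ is computed by a shared map $g$. We take $g$ to be a generic tanh network of depth $L$. For a tanh network of depth at most $L$ and any width, the squared distance from its representation to an affine function of $\gamma$, uniformly on a compact set, is at most a constant times its empirical variance on *a single class*. This holds for all bounded weights at once, given slightly more samples than parameters. Consequently, minimizing the square loss with weight decay on $s+1$ classes yields one-shot learning with zero error on any number of separated new classes. One extra layer breaks the inequality, but a network of *any* depth that collapses one class must still contain a linear probe for a projection of $\gamma$. The constant is not explicit. For high-dimensional polynomial geometries we prove a mean-square version whose constant tends to $1$.

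## 1 Introduction

Why should a network that has learned to ignore the pose of a dog also ignore the pose of an animal it has never seen? Dikkala, Kaplun and Panigrahy [DKP21] made this question precise. An input is $x=f(\gamma,\theta)$, where $\gamma$ identifies the class and $\theta$ moves $x$ along the class manifold. All classes share $f$, and an analytic map $g$ recovers $\gamma$ from $x$. A representation is a *Geometry Sensitive Hash* (GSH) function if it is nearly constant on each manifold and separates different manifolds.

Their theorem gives GSH with error $\epsilon$ for most new manifolds, after training on $s^{O(\log 1/\epsilon)}/\epsilon^2$ of them. It uses a frozen nonlinear layer and, for curved manifolds, an explicit variance penalty. Linear recovery of $\gamma$ is proved only on the training manifolds. Their experiments suggest that much more is true: with 50 classes and no variance penalty, $\gamma$ can often be read off linearly on unseen classes.

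A concentration argument over classes cannot give vanishing error from a fixed number of classes. Finitely many manifolds occupy a null set, and each new class is disjoint from all of them. We show that a different mechanism is available. A network has essentially only one way to be constant on a generic class manifold, which is to compute $\gamma$.

**Our contributions.**

- **A one-class transfer inequality (Theorem 1).** The empirical variance on one class bounds, linearly, the variance on every class and the distance to an affine function of $\gamma$. The result does not depend on the loss or the optimizer, and it involves no distribution over new classes.
- **GSH from $s+1$ classes (Theorem 2).** With all layers trained and weight decay as the only regularizer, every global minimizer is a GSH function on all separated classes and recovers $\gamma$ linearly. The number of classes and the number of samples are both independent of $\epsilon$.
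- **The role of depth (Theorem 3).** The inequality holds at every width but fails with one extra layer, for any finite number of training classes. A one-dimensional hash of $\gamma$ survives at every depth.
- **A sharp constant in high dimension (Theorem 4).** For random polynomial geometries, all classes have asymptotically the same variance, and polynomially many samples from one class certify it.

### 1.1 Related Work

Small within-class variance is the first property of neural collapse [PHD20]. Galanti, György and Hutter [GGH22] bound the few-shot error on random new classes by the collapse on $m$ training classes, plus a term of order $m^{-1/2}$. Our bound has no additive term. Guarantees for all target tasks are known under task-diversity assumptions when tasks have the same or comparable input distributions [DHK+21, TJJ20]. Here the supports are disjoint. Linear identifiability of latent variables is known for population minimizers of cross-entropy [RBJ+25, ZK26]. Those results concern the region covered by the training distribution.

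A tanh network is determined by its whole input-output map [Sus92, Fef94, VB21], and Grohs and Trödler [GT26] prove full rank and stable sampling at regular parameters. We observe only that a network is nearly constant on a patch of codimension $s$. We also need a bound at singular parameters, because overparameterized networks typically represent $g$ at such points.

Several ideas are borrowed. Isolating a neuron by its poles is the method of [Fef94, VB21]. Deducing Zariski density from Ax's theorem [Ax71] is standard in the model theory of exponentiation [Zil02]. Dividing out a monomial after resolving singularities comes from Watanabe's singular learning theory [Wat09]. The passage to finitely many samples follows [Son02, AGA+23].

### 1.2 Notational Preliminaries

Norms of vectors and parameters are Euclidean, $\|\cdot\|_2$ is the operator norm, and $\sigma_k$ is the $k$-th largest singular value. Functions $\omega_1,\dots,\omega_N$ are *$\mathbb Q$-independent on $M$* if no nonzero rational combination of them is constant on $M$. We omit $M$ when it is $\mathbb R^d$. They *generate* $v$ if $v=q\cdot\omega+b$ with $q\in\mathbb Q^N$ and $b\in\mathbb R$. Identities in complex variables are understood away from poles.

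## 2 A Formal Framework for One-Class Transfer

The shared geometry is a tanh network with $L\ge1$ hidden layers:
$$z^0=x,\qquad u^\ell=W_\ell z^{\ell-1}+b_\ell,\qquad z^\ell=\tanh u^\ell,\qquad g=Sz^L,\qquad S\in\mathbb R^{s\times p}.$$
We write $u=u^L$, $\bar g=(g,1)$ and $G=\operatorname{span}(1,g_1,\dots,g_s)$.

**Assumption 1 (Generic geometry).**

(a) The rows of each $W_\ell$ are linearly independent over $\mathbb Q$.

(b) The Jacobian of $u$ has rank at least $s+1$ at some point.

(c) $p\ge 2s+3$, and any $s$ columns of $S$ are linearly independent.

This holds for almost all weights whenever $d$ and the hidden widths exceed $s$ and $p\ge2s+3$. It replaces the norm bound on $g$ in [DKP21], and it is in force everywhere except in Theorem 4.

A *class manifold* with identifier $\gamma$ is a connected real-analytic submanifold $M\subseteq g^{-1}(\gamma)$ of dimension $d-s$. Thus $\theta$ accounts for the degrees of freedom that $\gamma$ leaves, but its range may be arbitrarily small. We call $M$ *typical* if the pre-activations $u^\ell_i$, taken over all layers, are $\mathbb Q$-independent on $M$. For almost every $\gamma$, every class manifold with identifier $\gamma$ is typical (Lemma 7).

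**Train Data Generation.** Identifiers $\gamma_1,\dots,\gamma_m$ are drawn independently from a density on $\mathbb R^s$. From each manifold $M_l$ we draw $n$ independent points, using a distribution $\mathcal D(M_l)$ that has a density on $M_l$.

**Definition (GSH, after [DKP21]).** Let $V_M(r)=\mathbb E\|r(x)-\mathbb Er(x)\|^2$ for $x\sim\mathcal D(M)$. A map $r$ is $(\epsilon,\rho)$-GSH on a family of manifolds if:

(A) $V_M(r)\le\epsilon$ for each member $M$.

(B) $\mathbb E\|r(x)-r(x')\|^2\ge\rho\epsilon$ when $x,x'$ are drawn from two different members.

We call a family *$\tau$-separated* if its identifiers are at pairwise distance at least $\tau$.

**Theorem (Informal).** *If a network no deeper than $g$ satisfies (A) on a sample from one class, then it is close to an affine function of $\gamma$, and so it satisfies (A), up to a constant factor, on every class.*

Section 3 gives the formal statements. Section 4 determines which networks are constant on a class, Section 5 analyzes the objective, and Section 6 passes to unseen manifolds.

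## 3 Theoretical Results

**The Architecture.** The model is $\hat y=Ar(x)$ with representation $r(x)=Bz_w(x)$, where $A\in\mathbb R^{m\times T}$ and $B\in\mathbb R^{T\times D}$. Here $z_w(x)\in\mathbb R^D$ is the last hidden layer of a feed-forward tanh network with parameters $w$, with a constant $1$ appended. Widths are arbitrary, and skip connections and shared weights are allowed. Put $P=\dim w+D$. For a sample $x_1,\dots,x_n$ from one class, let
$$\hat V(r)=\min_c\frac1n\sum_{i=1}^n\|r(x_i)-c\|^2 .$$

**Theorem 1 (One-class transfer inequality).** *Let $M$ be typical, let the network have at most $L$ hidden layers, and let $n\ge P+2$. Almost surely over the sample from $M$, for every $R>0$ and compact $K\subset\mathbb R^d$ there is $C<\infty$ such that, for all $\|w\|\le R$, all $T$ and all $B$,*
$$\min_{\Lambda\in\mathbb R^{T\times(s+1)}}\ \sup_{x\in K}\|r(x)-\Lambda\bar g(x)\|^2\le C\,\hat V(r).\tag{1}$$
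*In particular, $V_{M'}(r)\le C\,\hat V(r)$ for every class manifold $M'\subseteq K$.*

**The Loss Function.** With one-hot labels $e_l$, the objective is
$$\mathcal L+\lambda\big(\|w\|^2+\|A\|_F^2+\|B\|_F^2\big),\qquad \mathcal L=\frac1{mn}\sum_{l,i}\|\hat y(x_{il})-e_l\|^2.\tag{2}$$

**Theorem 2 (GSH on all classes).** *Suppose $\min(m,T)=s+1$ and $n\ge P+2$. Let the network be fully connected with $L$ hidden layers, each at least as wide as the corresponding layer of $g$. Almost surely, for every compact $K$ there are $C,\lambda_0>0$ such that for $0<\lambda\le\lambda_0$, every global minimizer of (2) admits a matrix $\Lambda$ with*
$$\sup_{x\in K}\|r(x)-\Lambda\bar g(x)\|^2\le C\lambda,\qquad \sigma_{s+1}(\Lambda)\ge1/C .$$
*Hence, for each $\tau>0$ and all small enough $\lambda$, the map $r$ is $(C\lambda,\Omega(\tau^2/\lambda))$-GSH on every $\tau$-separated family in $K$. Nearest-neighbor lookup with one example per class makes no errors on such a family, whatever its size.*

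The hypothesis covers $s+1$ classes with an arbitrarily wide representation, and also any larger number of classes with a representation of width $s+1$. The proof applies equally to any bounded point that is stationary in $B$ and has nearly minimal loss.

**Theorem 3 (Networks of any depth).**

*(a) Let $h_w$ be a scalar tanh network of any depth with $P$ parameters $w$, and sample $n\ge P+2$ points from a typical $M$. Almost surely, whenever $h_w$ is nonconstant and $\hat V(h_w)=0$, some linear combination of its hidden neurons equals $a\cdot g$ on all of $\mathbb R^d$, for a unit vector $a$.*

*Moreover, for every $R$ and compact $K$ there are $C,\alpha>0$ with the following property. If $\|w\|\le R$ and $h_w$ varies by at least $1$ on $K$, then some combination of hidden neurons, with coefficient norm at most $\|S\|_2$, is within $C\hat V(h_w)^\alpha$ of such a function $a\cdot g$ throughout $K$.*

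*(b) For any distinct $\gamma_1,\dots,\gamma_m$, some network with $L+1$ hidden layers outputs $e_l$ on all of $g^{-1}(\gamma_l)$ for every $l$, yet for almost every $\gamma$ it is nonconstant on every class manifold with identifier $\gamma$.*

The probe $a\cdot g$ is an exact hash. It is constant on every class, and it separates two fresh random classes with probability one.

The constants above come from compactness. The next theorem shows, in a second model, that one-class transfer can be almost perfectly conditioned.

**Theorem 4 (Constant $1+\epsilon$ for polynomial geometries).** *For all $q,s\ge1$, $R>0$ and $\epsilon\in(0,1)$ there are $\delta,C>0$, independent of $d$, with the following property. Let $x\sim N(0,I_d)$. Let $g_1,\dots,g_s$ be orthonormal linear combinations of Hermite polynomials of degree exactly $q$, with $\mathbb Eg_i^4\le3+\delta$. Let class $M_\gamma$ have the law of $x$ given $g(x)=\gamma$, and put $\operatorname{err}(r)=\min_\Lambda\mathbb E\|r-\Lambda\bar g\|^2$. Then for almost every $\gamma$ with $\|\gamma\|\le R$, all polynomial maps $r$ of degree at most $q$ satisfy*
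$$(1-\epsilon)\operatorname{err}(r)\le V_{M_\gamma}(r)\le(1+\epsilon)\operatorname{err}(r).$$
*With probability at least $1-\eta$ over $n\ge C(d^q+\log(1/\eta))$ samples from $M_\gamma$, all such $r$ also satisfy $\hat V(r)\ge(1-\epsilon)\operatorname{err}(r)$.*

A uniformly random orthonormal $g$ meets the hypothesis with probability tending to one as $d\to\infty$. In this model $G$ is the null space of the quadratic form $\hat V$, so linear algebra recovers it from one class in polynomial time. The proofs are in Appendix D.

**Proof Overview.** Neurons are rational functions of exponentials. Ax's theorem limits how many algebraic relations these exponentials can satisfy on $M$, and the $s$ equations $g=\gamma$ already use up the allowance. Any identity on $M$ therefore persists when the pre-activations become free variables, subject only to $S\tanh u=\gamma$. A pole argument classifies such identities. We prove the same classification for all derivatives of the network with respect to its weights. Resolution of singularities turns that stronger statement into the linear bound (1).

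## 4 Properties of the Architecture

Let $\mathcal N_{-1}$ be the constants and $\mathcal N_0$ the affine functions. For a function space $V$, put $V^+=V+\operatorname{span}\{\tanh v:v\in V\}$, and set $\mathcal N_\ell=\mathcal N_{\ell-1}^+$ for $\ell\ge1$.

A *network space* is built from $\mathcal N_0$ by finitely many steps $V\leftarrow V+\mathbb R\tanh v$ with $v\in V$. The functions $v$ used are its *pre-activations*. It has *depth at most $\ell$* if they lie in $\mathcal N_{\ell-1}$. We write $\mathbb R[V]$ for the algebra generated by $V$, and $U$ for the network space of the first $L-1$ layers of $g$. Note that $u_i\in U$.

The next five lemmas are proved in Appendices B and C. The first is essentially the null-net theorem of [VB21].

**Lemma 5.** *If $v_1,\dots,v_J$ lie in a network space and are nonconstant and distinct up to sign, then $1,x_1,\dots,x_d,\tanh v_1,\dots,\tanh v_J$ are linearly independent.*

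**Lemma 6.** *No nonzero rational combination of the coordinates of $u^\ell$ lies in $\mathcal N_{\ell-2}$. The pre-activations of $g$ are $\mathbb Q$-independent, and $G\cap\mathcal N_{L-1}=\mathbb R$.*

**Lemma 7.** *For almost every $\gamma$, every class manifold with identifier $\gamma$ is typical.*

Define
$$\mathcal Y=\mathcal Y(S,\gamma)=\{t\in\mathbb C^p:\ \cosh t_i\ne0\ \text{for all } i,\ \ S\tanh t=\gamma\}.$$
A *tanh expression* $F(x,\zeta)$ is a polynomial in $x$ and finitely many functions $\tanh(q\cdot\zeta+b)$, with $q$ rational and $b$ real.

**Lemma 8 (Identities extend).** *Let $M$ be a class manifold with identifier $\gamma$, and let $V$ be a network space containing $u_1,\dots,u_p,\omega_1,\dots,\omega_N$. Suppose $(u,\omega)$ is $\mathbb Q$-independent on $M$ and generates every pre-activation of $V$. If a tanh expression satisfies $F(x,u(x),\omega(x))=0$ on $M$, then $F=0$ on $\mathbb C^d\times\mathcal Y\times\mathbb C^N$.*

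**Lemma 9 (Relations on $\mathcal Y$).** *Let finitely many pairs $(q_j,b_j)\in(\mathbb R^{p+N}\setminus\{0\})\times\mathbb R$ be distinct up to sign, with $(q_i,b_i)=(e_i,0)$ for $i\le p$. Let $Q_j$ be real polynomials such that $\sum_jQ_j(\tanh(q_j\cdot\zeta+b_j))$ is constant on $\mathcal Y\times\mathbb C^N$. Then $Q_j$ is constant for $j>p$, and for some $a\in\mathbb R^s$ we have $Q_i(X)=(S^\top a)_iX+\mathrm{const}$ for all $i\le p$.*

### 4.1 Networks that are Constant on a Class

**Proposition 10 (Rigidity).** *Let $M$ be typical and let $V$ be a network space with $V\cap G=\mathbb R$. Every $h\in V^+$ that is constant on $M$ lies in $G$. In particular, restriction to $M$ is injective on $V$.*

*Proof.* We first check that $(U+V)\cap G=\mathbb R$. Suppose $a\cdot g\in U+V$. By Lemma 5, each $u_i$ with $(S^\top a)_i\neq0$ is, up to sign, a pre-activation of $U$ or of $V$. Lemma 6 excludes $U$. So $a\cdot g\in V$, and it is constant. We may therefore replace $V$ by $U+V$, built starting from $U$.

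*Claim.* If restriction to $M$ is injective on a network space $V'\supseteq U$, then every $h\in V'^+$ that is constant on $M$ lies in $G$.

Write $h=h_0+\sum_jc_j\tanh v_j$, where $h_0$ is affine and the $v_j\in V'$ are nonconstant and distinct up to sign. Allowing zero coefficients, we may take $v_i=u_i$ for $i\le p$. Extend $u$ to a $\mathbb Q$-independent tuple $(u,\omega)$ in $V'$ that generates all the $v_j$ and all pre-activations of $V'$. By injectivity, this tuple is also $\mathbb Q$-independent on $M$. Write $v_j=q_j\cdot(u,\omega)+b_j$. By Lemma 8,
$$h_0(x)+\sum_jc_j\tanh(q_j\cdot\zeta+b_j)$$
is constant on $\mathbb C^d\times\mathcal Y\times\mathbb C^N$. So $h_0$ is constant, and Lemma 9 gives $h=a\cdot g+\mathrm{const}$. This proves the claim.

It remains to prove injectivity on $V$. Apply Lemma 8 to $U$, taking $\omega$ to be the pre-activations of the first $L-1$ layers of $g$. This is allowed because $M$ is typical. An element $h_0+\sum_k c_k\tanh\omega_k$ that vanishes on $M$ then vanishes for independent $x$ and $\omega$, so it is zero. Thus restriction is injective on $U$.

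Now suppose it is injective on some stage $V'$ of the construction of $V$. An element of the next stage that vanishes on $M$ lies in $G$, by the claim. It therefore lies in $G\cap V=\mathbb R$ and is zero. Induction completes the proof. ∎

### 4.2 Derivatives with Respect to the Weights

**Proposition 11 (Rigidity to all orders).** *Let $M$ be typical and let $V$ be a network space of depth at most $L-1$. Consider a finite sum*
$$h=F_0+\sum_j\Big(c_j\tanh v_j+\sum_{k\ge1}F_{jk}\tanh^{(k)}(v_j)\Big),\tag{3}$$
*with $v_j\in V$, $c_j\in\mathbb R$ and $F_0,F_{jk}\in\mathbb R[V]$. If $h$ is constant on $M$, then $h\in G$.*

*Proof.* We may assume $U\subseteq V$. By Lemma 6 and Proposition 10, restriction to $M$ is injective on $V$.

Let $\omega'$ be a maximal $\mathbb Q$-independent tuple of pre-activations of $V$. These lie in $\mathcal N_{L-2}$, so $(u,\omega')$ is $\mathbb Q$-independent by Lemma 6. Extend it to a $\mathbb Q$-independent tuple $(u,\omega',\omega'')$ in $V$ that generates all the $v_j$. By injectivity, the tuple is $\mathbb Q$-independent on $M$.

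Write $F_0$ and the $F_{jk}$ as tanh expressions in $(x,\omega')$ alone. Absorb into $F_0$ all terms whose $v_j$ is generated by $\omega'$. Merge the other terms so that the $v_j$ are distinct up to sign, with $v_i=u_i$ for $i\le p$. Then
$$v_j=q_j\cdot(u,\omega'')+q_j'\cdot\omega'+b_j,\qquad q_j\ne0 .$$
By Lemma 8, expression (3) remains constant when $x,\omega',\omega''$ are free and $u$ ranges over $\mathcal Y$.

Fix real values of $(x,\omega')$, with $\omega'$ outside finitely many hyperplanes, so that the pairs $(q_j,\ q_j'\cdot\omega'+b_j)$ are distinct up to sign. The coefficients $F_{jk}$ are now real numbers, and $\tanh^{(k)}$ is a polynomial of degree exactly $k+1$ in $\tanh$. Lemma 9 gives
$$F_{jk}(x,\omega')=0,\qquad c_j=0\ \ (j>p),\qquad (c_1,\dots,c_p)=S^\top a .$$
By continuity, each $F_{jk}$ vanishes identically. The extended identity now says that $F_0(x,\omega')+a\cdot\gamma$ is constant. Hence $h=F_0+a\cdot g\in G$. ∎

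## 5 Properties of Minima

Let $k=\min(m,T)$ and $\Delta=\mathcal L-(1-k/m)$. Let $H\in\mathbb R^{T\times mn}$ hold the representations of the training points.

**Lemma 12.** *We always have $\Delta\ge0$. If $\lambda>0$, the objective (2) is stationary in $B$, and $m\Delta\le1/16$, then every training class satisfies $\hat V(r)\le m\Delta\|H\|_2^2/n$, and $\sigma_k(H)\ge\sqrt n/(2\|A\|_2)$.*

*Proof.* Let $Y$ be the label matrix. Then $Y^\top Y=n\Pi$, where $\Pi$ is the orthogonal projection onto vectors that are constant on each class. Let $Q$ be the orthogonal projection onto the row space of $\hat Y=AH$. Its rank is at most $k$. Splitting $Y-\hat Y$ along $Q$ and $I-Q$ gives
$$mn\Delta=n(k-\operatorname{rank}Q)+n\|Q(I-\Pi)\|_F^2+\|YQ-\hat Y\|_F^2 .\tag{4}$$
So $\Delta\geq0$. If $m\Delta\le1/16$, then $\operatorname{rank}Q=k$, and every unit vector $\xi$ in the range of $Q$ satisfies
$$\|\hat Y\xi\|\ge\sqrt{n(1-m\Delta)}-\sqrt{nm\Delta}\ge\sqrt n/2 .$$
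This gives the bound on $\sigma_k(H)$.

Stationarity in $B$ puts the columns of $B$ in the range of $A^\top$. Hence $H=A^\dagger\hat Y=HQ$. By (4), $\|H(I-\Pi)\|_F^2\le m\Delta\|H\|_2^2$, and the left side is at least $n\hat V(r)$ for each class. ∎

## 6 Generalization to Unseen Manifolds

### 6.1 Proof of Theorem 1

Both sides of (1) are homogeneous of degree two in $B$, and bounds for the rows of $B$ can be summed. So it suffices to treat $h=\beta\cdot z_w$ with $\|\beta\|\le1$. The parameter $(w,\beta)$ lies in $\mathbb R^P$.

Let $\mathcal P$ be a linear projection onto $G$, defined by interpolation at finitely many fixed points, and put $e=h-\mathcal Ph$. This function is jointly analytic in $(w,\beta,x)$, and on $M$ it differs from $h$ by a constant. We must bound $\sup_K|e|^2$ by a multiple of $\hat V(e)$.

**Step 1: Taylor coefficients.** Let the parameters move along an analytic curve, and expand $h=\sum_kt^kh_k$ at $t=0$. Let $V$ be the network space of the first $L-1$ layers at $t=0$. By induction over layers, every $t$-derivative of every pre-activation, evaluated at $t=0$, lies in $\mathbb R[V]$. In the chain rule for $h_k$, an undifferentiated $\tanh v_j$ in the last layer is multiplied only by a derivative of $\beta_j$, which is a real number. So $h_k$ has the form (3). By Proposition 11, the coefficient $e_k=h_k-\mathcal Ph_k$ satisfies
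$$e_k\text{ is constant on }M\ \Longrightarrow\ e_k=0\text{ on }\mathbb R^d.\tag{5}$$

**Step 2: Dividing by a monomial.** Let $\nu$ be the uniform measure on a closed coordinate ball of $M$, and put $v(w,\beta)=\operatorname{Var}_\nu(e)$. This function is analytic. If $v\equiv0$, then $e\equiv0$ by (5), and we are done.

Otherwise, let $\psi:\widetilde W\to\mathbb R^P$ be a resolution of $v$ (Fact 14). Cover $\widetilde W$ by countably many coordinate boxes $\Omega$ on which
$$v\circ\psi=y^{2\alpha}\,\mu(y),\qquad\mu>0 .$$
Here $\alpha$ is a multi-index, and the exponents are even because $v\ge0$.

Fix $i$ and a point of $\Omega$ with $y_i=0$, and expand $e$ in powers of $t=y_i$. Suppose the first coefficient $e_k$ that is nonzero on $\mathbb R^d$ has $k<\alpha_i$. Then
$$O(t^{2\alpha_i})=v\circ\psi=t^{2k}\operatorname{Var}_\nu(e_k)+O(t^{2k+1}).$$
So $e_k$ is constant on the coordinate ball, and hence on the connected analytic manifold $M$. This contradicts (5).

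Thus $e$ is divisible by each $y_i^{\alpha_i}$, and
$$e=y^\alpha\varphi(y,x),$$
with $\varphi$ analytic on $\Omega\times\mathbb R^d$. By continuity, $\operatorname{Var}_\nu\varphi(y,\cdot)=\mu(y)>0$ throughout $\Omega$. So $\varphi(y,\cdot)$ is nonconstant on $M$ for *every* $y\in\Omega$.

**Step 3: The sample.** By Lemma 15, almost surely $\hat V(\varphi(y,\cdot))>0$ for every $y$ in every box. Since $\psi$ is proper, the preimage of $\{\|w\|\le R,\ \|\beta\|\le1\}$ is covered by finitely many compact subsets of boxes. On these sets $\hat V(\varphi)\ge c>0$ and $\sup_K|\varphi|^2\le C'$. Therefore
$$\sup_K|e|^2\le C'y^{2\alpha}\le (C'/c)\,\hat V(e).$$
Since $\psi$ is surjective, this proves (1). The bound on $V_{M'}$ follows because $\Lambda\bar g$ is constant on $M'$. ∎

### 6.2 Proof of Theorem 2

Almost surely $M_1$ is typical and the identifiers affinely span $\mathbb R^s$. The network can realize $r=(\bar g,0,\dots,0)$. With the least-squares choice of $A$, all three terms of (4) then vanish. Let $R$ be the norm of this solution. Comparing objective values shows that every global minimizer has norm at most $R$ and $\Delta\le\lambda R^2$.

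Enlarge $K$ to contain the training points. For small $\Delta$, Lemma 12 and Theorem 1 give a matrix $\Lambda$ with $\sup_K\|r-\Lambda\bar g\|^2\le C_1\Delta$. Let $\Gamma$ be the matrix with columns $\bar g(x_{il})$. Then
$$\sigma_{s+1}(\Lambda)\,\|\Gamma\|_2\ge\sigma_{s+1}(\Lambda\Gamma)\ge\frac{\sqrt n}{2R}-\sqrt{mnC_1\Delta},$$
which is bounded below when $\Delta$ is small.

Two points of $K$ in the same class are thus mapped within $2\sqrt{C\lambda}$ of each other. Points of $\tau$-separated classes are mapped at least $\tau/C-2\sqrt{C\lambda}$ apart. Both consequences follow once $4\sqrt{C\lambda}<\tau/C$. ∎

### 6.3 Proof of Theorem 3

(a) Apply Lemma 15 to the open set of $w$ for which $h_w$ is nonconstant on $M$. Almost surely, $\hat V(h_w)=0$ implies that $h_w$ is constant on $M$.

Let $V$ be the network space of all its hidden neurons, so that $h_w\in V$. If $V\cap G=\mathbb R$, Proposition 10 makes $h_w$ constant everywhere. Hence $a\cdot g\in V$ for some unit vector $a$. By Lemma 5, each $z^L_i$ with $(S^\top a)_i\ne0$ is, up to sign, a hidden neuron of $h_w$. This gives the probe, with coefficient norm at most $\|S\|_2$.

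For the robust statement, let $Z=\{w:\hat V(h_w)=0\}$. The Łojasiewicz inequality gives $\operatorname{dist}(w,Z)\le C\hat V(h_w)^\alpha$ for $\|w\|\le R$. On $K$, the neurons and the output are Lipschitz in $w$ on bounded sets. So if $\hat V(h_w)$ is small, a nearest point of $Z$ has nonconstant output, and its probe works for $w$. If $\hat V(h_w)$ is not small, the zero probe works after enlarging $C$.

(b) Choose $a\neq0$ such that the numbers $a\cdot\gamma_l$ are distinct. Put $\delta_l=a\cdot(g-\gamma_l)$ and $v=z_1^L$, and define
$$h=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\tanh\Big(v+\sum_{l\in I}\delta_l\Big).$$
This network has $L+1$ hidden layers, and it vanishes wherever some $\delta_l$ does. For fixed nonzero $\delta_1,\dots,\delta_m$,
$$h=-2e^{-2v}\prod_l(e^{-2\delta_l}-1)+O(e^{-4v})\qquad(v\to\infty),$$
so $h$ is a nonconstant analytic function of $v$. On a typical manifold, $v$ ranges over an interval. Hence $h$ is nonconstant there unless some $\delta_l$ is zero.

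One tanh layer applied to $a\cdot g$ can interpolate the labels $e_l$. Adding $h$ to its first output gives the required network. ∎

## 7 Conclusion and Discussion

When the shared geometry is a generic deep network, invariance on one class forces invariance on all classes, and it forces the representation to be affine in $\gamma$. Additional width preserves this implication, while additional depth weakens it to a one-dimensional probe. The same holds for logistic networks, which are reparameterized tanh networks. It fails for ReLU networks, since a neuron can be inactive on a whole class.

The results have limits. Theorems 1–3 need $g$ to be exactly a tanh network, and the transfer statements need more samples per class than parameters. Their constants depend on the architecture and the sample, and we give no bound on them. We also do not prove that gradient descent reaches a small loss. A natural next question is whether tanh geometries in high dimension have dimension-free constants, as the polynomial geometries of Theorem 4 do.

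## References

- [AGA+23] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.
- [Ax71] J. Ax. On Schanuel's conjectures. Ann. of Math., 1971.
- [BM88] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS, 1988.
- [DHK+21] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR 2021.
- [DKP21] N. Dikkala, G. Kaplun, R. Panigrahy. For manifold learning, deep neural networks can be locality sensitive hash functions. arXiv:2103.06875.
- [Fef94] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoam., 1994.
- [GGH22] T. Galanti, A. György, M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532.
- [GT26] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
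- [HMP24] R. Herry, D. Malicet, G. Poly. Superconvergence phenomenon in Wiener chaoses. Ann. Probab., 2024.
- [NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
- [Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
- [Oli16] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields, 2016.
- [PHD20] V. Papyan, X. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
- [RBJ+25] P. Reizinger et al. Cross-entropy is all you need to invert the data generating process. ICLR 2025.
- [Son02] E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. J. Nonlinear Sci., 2002.
- [Sus92] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks, 1992.
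- [TJJ20] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS 2020.
- [VB21] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. Adv. Math., 2021.
- [Wat09] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.
- [Zil02] B. Zilber. Exponential sums equations and the Schanuel conjecture. J. London Math. Soc., 2002.
- [ZK26] J. Zhou, D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851.

## A Additional Preliminaries

Ax's theorem [Ax71, Theorem 3] implies that $\mathbb Q$-independent analytic functions $f_1,\dots,f_N$ on a connected analytic manifold satisfy
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f,e^f)\ge N+\operatorname{rank}(df),$$
where the rank is the generic rank. We use the following form.

**Lemma 13.** *Let $M\subseteq\mathbb R^d$ be a connected analytic submanifold of dimension $k$. If $f_1,\dots,f_N$ are analytic and $\mathbb Q$-independent on $M$, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(x,f,e^f)\ge N+k$, as functions on $M$.*

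*Proof.* Take linear forms $y_1,\dots,y_k$ that are local coordinates on $M$. Rescale them one at a time so that $(f,y)$ stays $\mathbb Q$-independent. Only countably many scalars fail at each step. Ax's theorem gives transcendence degree at least $N+2k$ for $(f,y,e^f,e^y)$. Deleting $e^y$ lowers this by at most $k$. ∎

**Fact 14 (see [BM88, §§4, 6]).** *Let $v\not\equiv0$ be analytic on $\mathbb R^P$.*

*(Resolution.) There are an analytic manifold $\widetilde W$ of dimension $P$ and a proper surjective analytic map $\psi:\widetilde W\to\mathbb R^P$ such that, in suitable coordinates centered at any point, $v\circ\psi$ is a monomial times a nonvanishing analytic function.*

*(Łojasiewicz inequality.) If $v$ has a zero, then on each compact set $\operatorname{dist}(\cdot,v^{-1}(0))\le C|v|^\alpha$ for some $C,\alpha>0$.*

**Lemma 15.** *Let $\Omega\subseteq\mathbb R^P$ be open and let $M$ be a connected analytic manifold of dimension $k$. Let $\varphi$ be analytic on $\Omega\times M$, with $\varphi(y,\cdot)$ nonconstant for every $y$. If $n\ge P+2$, then for almost every $(x_1,\dots,x_n)\in M^n$, no $y$ satisfies $\varphi(y,x_1)=\dots=\varphi(y,x_n)$.*

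*Proof.* Put $F(y,c,x)=\varphi(y,x)-c$, and fix a countable atlas of $M$. The function $F(y,c,\cdot)$ vanishes to finite order at each of its zeros. So at a zero, some derivative $\partial_x^\alpha F$ vanishes while its gradient in $x$ does not.

Choose a chart and an $\alpha$ for each of the $n$ points. The corresponding conditions define a submanifold of $\Omega\times\mathbb R\times M^n$ of codimension $n$. Its dimension is $P+1+nk-n<nk$, so its projection to $M^n$ is null. There are countably many choices. ∎

## B Relations Among Ridge Functions

**Lemma 16 (Poles).** *Let $Z\subseteq\mathbb C^N$ be a connected complex submanifold on which no nonzero real linear form is constant. The case $N=0$ is allowed. Let finitely many pairs $(q_j,b_j)\in\mathbb R^{1+N}\times\mathbb R$ be distinct up to sign, and let $Q_j$ be polynomials. If $\sum_jQ_j(\tanh(q_j\cdot\zeta+b_j))$ is constant on $\mathbb C\times Z$, then $Q_j$ is constant whenever $q_{j1}\ne0$.*

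*Proof.* Discard the terms with constant $Q_j$. Among the rest, choose $j$ with $|q_{j1}|$ largest, and suppose $q_{j1}\neq0$. Put $\alpha_k=q_{k1}/q_{j1}\in[-1,1]$. The hypersurface $q_j\cdot\zeta+b_j=i\pi/2$ is a graph over $Z$, and on it
$$q_k\cdot\zeta+b_k=\alpha_k\,i\pi/2+(b_k-\alpha_kb_j)+(q_k-\alpha_kq_j)\cdot\zeta .$$
The last form does not involve $\zeta_1$. If it is nonzero, the right side is nonconstant on $Z$, so it avoids the poles of $\tanh$ on a dense open set. If it is zero, the right side is a pole only when $\alpha_k=\pm1$ and $b_k=\alpha_kb_j$, that is, when $k=j$. So at some point only term $j$ has a pole, a contradiction. ∎

**Lemma 17.** *If $p\ge s+2$ and any $s$ columns of $S$ are independent, then $\mathcal Y(S,\gamma)$ is a connected complex manifold of dimension $p-s$, and no nonzero real linear form is constant on it.*

*Proof.* The map $\tanh$ makes $\mathcal Y$ a covering, with deck group $i\pi\mathbb Z^p$, of the complex affine space $\{Sz=\gamma\}$ minus the hyperplanes $z_j=\pm1$. This base is connected. Any two coordinates can be prescribed freely on $\{Sz=\gamma\}$, so the $2p$ hyperplanes are distinct. A loop around $z_j=1$ alone lifts to a path from $t$ to $t\pm i\pi e_j$. Hence $\mathcal Y$ is connected. Invariance under these translations gives the last claim. ∎

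**Proof of Lemma 9.** Apply Lemma 16 to each of the $N$ free coordinates. Every term that involves one of them is constant, so we may assume $N=0$.

Next suppose $q_j$ has two nonzero entries, say $q_{j1}$ and $q_{j2}$. Put $\xi=(q_{j2},-q_{j1})$, and let $\varepsilon_1,\varepsilon_2$ be the signs of its entries. Write $S=(S_1,S_2,S')$, separating the first two columns, and set
$$\mathcal Y'=\mathcal Y(S',\ \gamma-\varepsilon_1S_1-\varepsilon_2S_2).$$
Lemma 17 applies to $\mathcal Y'$, since $p-2\ge s+2$.

Given $\sigma\in\mathbb C$ and $t'\in\mathcal Y'$, take $(t_1,t_2)=(\sigma,0)+\rho\xi$ and let $\rho\to+\infty$. Then $\tanh t_1\to\varepsilon_1$ and $\tanh t_2\to\varepsilon_2$. Since $S'$ is onto and $\tanh$ is locally invertible, there are $t'(\rho)\to t'$ with $(t_1,t_2,t'(\rho))\in\mathcal Y$.

The terms with $(q_{k1},q_{k2})\cdot\xi\ne0$ tend to constants $Q_k(\pm1)$. Summing over the other terms, which include $j$, we find that
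$$\sum_kQ_k\big(\tanh(q_{k1}\sigma+q_k'\cdot t'+b_k)\big)$$
is constant on $\mathbb C\times\mathcal Y'$, where $q_k'$ holds the last $p-2$ entries of $q_k$. For these terms $q_{k2}=q_{k1}q_{j2}/q_{j1}$, so the triples $(q_{k1},q_k',b_k)$ are still distinct up to sign. By Lemma 16, $Q_j$ is constant.

The identity now reads $\sum_{i\le p}F_i(t_i)=\mathrm{const}$, where $F_i$ collects the terms with $q_j\in\mathbb Re_i$. Locally write $F_i(t_i)=\Phi_i(z_i)$ with $z_i=\tanh t_i$. Differentiating along $\xi,\xi'\in\ker S$ gives
$$\sum_i\Phi_i''(z_i)\,\xi_i\xi_i'=0 .$$
Since $p\ge2s+1$, for each $i$ we can choose $\xi,\xi'\in\ker S$ whose supports meet exactly in $\{i\}$. Hence $\Phi_i''=0$, and $F_i=c_i\tanh+\mathrm{const}$. By Lemma 16 in one variable, $Q_i(X)-c_iX$ is constant, and so are all the other $Q_j$.

Finally, $c\cdot z$ is constant on $\{Sz=\gamma\}$, so $c=S^\top a$ for some $a\in\mathbb R^s$. ∎

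## C Proofs for Section 4

**Proof of Lemma 5.** Enlarge the space $V$ so that the $v_j$ are among its pre-activations. Choose a $\mathbb Q$-independent tuple $\omega$ in $V$ that generates all the pre-activations with integer coefficients. Then $V\subseteq\mathbb C(x,e^\omega)$. By Lemma 13 with $M=\mathbb R^d$, the functions $(x,e^\omega)$ are algebraically independent. A linear relation therefore persists when $x$ and $\omega$ are independent variables. Its affine part must be constant, and Lemma 16 forces all the other coefficients to vanish. ∎

**Proof of Lemma 6.** We show by induction that no nonzero real combination of the coordinates of $z^\ell$ lies in $\mathcal N_{\ell-1}$. This is clear for $\ell=0$.

Assume it for $\ell-1$. By Assumption 1(a), no nonzero rational combination of the coordinates of $u^\ell$ lies in $\mathcal N_{\ell-2}$. In particular, the $u^\ell_i$ are distinct up to sign and lie outside $\mathcal N_{\ell-2}$. Every element of $\mathcal N_{\ell-1}$ is an affine function plus a combination of functions $\tanh v$ with $v\in\mathcal N_{\ell-2}$. So Lemma 5 gives the statement for $\ell$.

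For $\mathbb Q$-independence, consider the highest layer that appears in a relation. The last claim follows from the case $\ell=L$. ∎

**Proof of Lemma 7.** Let $\phi$ be a nonzero rational combination of the pre-activations of $g$. By the Cauchy–Binet formula,
$$d\phi\wedge dg_1\wedge\dots\wedge dg_s=\sum_{|I|=s}\det S_I\prod_{i\in I}\big(1-(z_i^L)^2\big)\,d\phi\wedge du_I.\tag{6}$$
The coefficients of $d\phi\wedge du_I$ are polynomials in the neurons of layers below $L$. By Lemmas 6 and 13, the neurons of $g$ are algebraically independent. So if (6) vanished identically, every $d\phi\wedge du_I$ would vanish too. This is impossible at a point where $d\phi\ne0$ and $du$ has rank at least $s+1$, and such points are dense.

The zero set $Z_\phi$ of (6) is therefore null. By the coarea formula, $Z_\phi\cap g^{-1}(\gamma)$ has zero $(d-s)$-dimensional measure for almost every $\gamma$.

If $\phi$ is constant on a class manifold $M$, then the $s+1$ forms $d\phi,dg_1,\dots,dg_s$ all annihilate its tangent spaces, which have codimension $s$. So $M\subseteq Z_\phi$, which is possible only for a null set of $\gamma$. There are countably many $\phi$. ∎

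**Proof of Lemma 8.** Let $\kappa$ be a common denominator of the rational coefficients that occur in $F$ and in the pre-activations of $V$. Define
$$\Phi=(x,\ e^{u/\kappa},\ e^{\omega/\kappa}).$$
Every element of $V$, including each $u_i$ and $\omega_j$, is a rational function of $\Phi$. By Lemma 13 applied to $(u,\omega)/\kappa$, the Zariski closure of $\Phi(M)$ has dimension at least $p+N+d-s$.

On the other hand, $\Phi(M)$ lies in the quasi-affine algebraic set
$$\mathcal X=\Big\{(x,E,E')\in\mathbb C^d\times(\mathbb C^*)^{p+N}:\ E_i^{2\kappa}\ne-1,\ \ \sum_{i=1}^pS_i\frac{E_i^{2\kappa}-1}{E_i^{2\kappa}+1}=\gamma\Big\},$$
where $S_i$ is the $i$-th column of $S$. The preimage of $\mathcal X$ under the covering $(x,\zeta)\mapsto(x,e^{\zeta/\kappa})$ is $\mathbb C^d\times\mathcal Y\times\mathbb C^N$. By Lemma 17, $\mathcal X$ is smooth and connected, hence irreducible, and has dimension exactly $p+N+d-s$. So $\Phi(M)$ is Zariski dense in $\mathcal X$.

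The expression $F$ is a Laurent polynomial in these coordinates divided by a product of factors $1+e^{2(q\cdot\zeta+b)}$, which are positive on $M$. Its numerator vanishes on $\Phi(M)$, and therefore on all of $\mathcal X$. ∎

## D Polynomial Geometries in High Dimension

**Proof of Theorem 4.** Adding an element of $G$ to a coordinate of $r$ changes none of the quantities involved. So it suffices to treat a scalar polynomial $h$ of degree at most $q$, orthogonal to $G$, with $\mathbb Eh^2=1$. We show that along any sequence of instances $(d,g,h)$ with $\delta\to0$,
$$\mathbb E[h^j\mid g=\gamma]-\mathbb Eh^j\to0\quad\text{uniformly for }\|\gamma\|\le R,\ j\le4,\tag{7}$$
for continuous versions of the conditional moments. By hypercontractivity, each moment and each Gaussian Sobolev norm of $g$ and $h$ is bounded independently of $d$.

We use two published facts.

1. *The fourth moment theorem* [NP12, Chapters 5 and 6]. Along such a sequence $g\to N(0,I_s)$ in law, and the symmetric tensors $\mathsf g_k$ representing the $g_k$ have contractions $\|\mathsf g_k\otimes_t\mathsf g_k\|\to0$ for $0<t<q$.
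2. *Negative moments* [HMP24]. If vectors with coordinates in a fixed Wiener chaos converge in law to $N(0,I_s)$, then each fixed negative moment of $\det(\langle\nabla g_k,\nabla g_l\rangle)_{k,l}$ is eventually bounded.

Let $\mathsf h_j$ be the tensor of the degree-$j$ Hermite component of $h$. By the product formula, $\langle\nabla g_k,\nabla h\rangle$ is a fixed linear combination of chaos elements whose tensors are the symmetrized contractions $\mathsf g_k\otimes_t\mathsf h_j$, for $1\le t\le j\le q$. For $t<q$,
$$\|\mathsf g_k\otimes_t\mathsf h_j\|^2\le\|\mathsf g_k\otimes_{q-t}\mathsf g_k\|\,\|\mathsf h_j\|^2\to0 .$$
The term $t=j=q$ vanishes because $h\perp g_k$. So $\langle\nabla g_k,\nabla h\rangle\to0$ in $L^2$. In the same way, $\langle\nabla g_k,\nabla g_l\rangle\to q\,\mathbf 1_{k=l}$ in $L^2$.

For $F=h^j$ with $0\le j\le4$, let $\chi(\xi)=\mathbb E[Fe^{i\xi\cdot g}]$. Gaussian integration by parts gives $\mathbb E[g_k\Psi]=q^{-1}\mathbb E\langle\nabla g_k,\nabla\Psi\rangle$. Taking $\Psi=Fe^{i\xi\cdot g}$ yields
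$$\partial_k\chi=-\xi_k\chi+o(1),$$
uniformly on compact sets. Hence $\chi(\xi)-\mathbb E[F]\,e^{-\|\xi\|^2/2}\to0$ pointwise.

By the second fact, $s+1$ Malliavin integrations by parts [Nua06, §2.1] give $|\chi(\xi)|\le C(1+\|\xi\|)^{-s-1}$ eventually. This step uses only finitely many negative moments. By dominated convergence and Fourier inversion, $\mathbb E[F\mid g=\gamma]$ times the density of $g$ differs from $\mathbb E[F]$ times the standard normal density by $o(1)$, uniformly in $\gamma$. Dividing by the case $F=1$ proves (7).

Since the sequence was arbitrary, a small enough $\delta$ gives
$$|V_{M_\gamma}(h)-1|\le\epsilon/2,\qquad \mathbb E[h^4\mid g=\gamma]\le9^q+1,$$
for all such $h$ and $\gamma$. This proves the first assertion.

It also shows that, under the law of class $M_\gamma$, the $L^4$ and $L^2$ norms are comparable on the span of the constants and these $h$, with a constant depending only on $q$. This space has dimension $O_q(d^q)$. By [Oli16, Theorem 1.1], on such a space $C(d^q+\log(1/\eta))$ samples make every empirical second moment at least $1-\epsilon/2$ times its expectation, with probability at least $1-\eta$. Applying this to $h-c$ and minimizing over $c$ gives $\hat V(h)\ge(1-\epsilon/2)^2\ge1-\epsilon$. ∎

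**Random geometries.** Let $g_i$ be uniform on the unit sphere of the degree-$q$ Hermite space, which has dimension $D_q\sim d^q/q!$. Averaging over $g_i$ gives
$$\mathbb E_{g_i}\,g_i(x)^4=\frac{3K_q(x)^2}{D_q(D_q+2)},$$
where $K_q$ is the sum of the squares of an orthonormal basis. By Mehler's formula, $K_q(x)$ is the coefficient of $\rho^q$ in $(1-\rho^2)^{-d/2}\exp\big(\rho\|x\|^2/(1+\rho)\big)$. This equals $\|x\|^{2q}/q!$ plus terms of total degree below $q$ in $(\|x\|^2,d)$. So $K_q/D_q\to1$ in $L^2$, and the average of $\mathbb Eg_i^4$ tends to $3$. Every unit element of a chaos has $\mathbb Eg_i^4\ge3$ [NP12, Chapter 5]. By Markov's inequality, the hypothesis of Theorem 4 holds with probability tending to one.
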